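\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Finite termination for absolute value equations]{Short proofs of finite termination of the generalized Newton method for two classes of absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass{Primary 65H10; Secondary 90C33}

\keywords{Absolute value equation; Generalized Newton method; Finite termination; $M$-matrix.}

\begin{abstract}
Guo proved that the generalized Newton method for $Ax-|x|=b$ converges from every starting point if $\rho(|A^{-1}|)<1/3$. We give a short proof that works for $\rho(|A^{-1}|)<1/2$. The iterates must enter a cycle, and the vector $w$ of componentwise widths of this cycle satisfies $w\le 2|A^{-1}|w$, so the cycle is a point. Small changes to the argument give the known bound of $n+1$ iterations for $\rho(|A^{-1}|)<1/2$, and finite termination for $\rho(|A^{-1}|)=1/2$. We also give a direct proof of Guo's termination theorem for the case where $A-I$ is an irreducible singular $M$-matrix, $b$ is in the range of $A-I$, and the starting point has a nonpositive component.
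\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

Given $A\in{\mathbb R}^{n\times n}$ and $b\in{\mathbb R}^n$, the absolute value equation (AVE) asks for a vector $x$ with
\begin{equation}\label{AVE}
Ax-|x|=b.
\end{equation}
It is closely related to the linear complementarity problem \cite{MM06}. Let $D(x)={\rm diag}({\rm sign}(x))$, with ${\rm sign}(0)=0$, so that $D(x)x=|x|$. Mangasarian's generalized Newton method (GNM) \cite{M09} is the iteration
\begin{equation}\label{GNM}
x^{i+1}=(A-D(x^i))^{-1}b,\quad i=0,1,\ldots.
\end{equation}
It is called well defined if all the inverses exist.

The main convergence theorem of Guo \cite[Theorem 11]{G24} states that if $\rho(|A^{-1}|)<1/3$, then GNM converges to the unique solution $x^*$ of \eqref{AVE} for all $b$ and $x^0$. His proof takes the existence of $x^*$ from \cite{RHF14}, bounds $|(A-D(x^i))^{-1}|$ by a Neumann series, and computes the spectral radius of the bound by Perron--Frobenius theory.

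Two other proofs can be obtained from work of Griewank, Bernt, Radons and Streubel \cite{GBRS15} and of Radons and Rump \cite{RR20}, where the convention is ${\rm sign}(0)=1$. One first applies a positive diagonal similarity that makes $\|A^{-1}\|_\infty$ close to $\rho(|A^{-1}|)$. For $\|A^{-1}\|_\infty<1/3$, the distance to $x^*$ then contracts \cite[Proposition 7.2]{GBRS15}. For $\|A^{-1}\|_\infty<1/2$, GNM terminates within $n+1$ iterations; see \cite{GBRS15} and \cite[Theorem 5.1]{RR20}. The latter proof shows that certain inverses are diagonally dominant, deduces that one sign is fixed after the first step, removes that variable by Gaussian elimination, and repeats the argument on the reduced system.

In this paper, we compare the iterates with each other instead of with $x^*$. This proves Guo's theorem in a few lines, under the weaker assumption $\rho(|A^{-1}|)<1/2$ (Theorem \ref{main}). No scaling, estimate of $(A-D(x^i))^{-1}$ or elimination is needed, and the existence of $x^*$ comes out of the proof. The only tool is that $B^k\to0$ when $\rho(B)<1$.

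As explained above, the constant $1/2$ and the bound $n+1$ are not new; our contribution is the argument. Its starting point, that the iteration has finitely many states and must enter a cycle, is noted in \cite[Section 7]{GBRS15}. The closest technique we know is that of Chen and Xia \cite[Lemma 4.2]{CX26}, who estimate componentwise differences over a window of iterates for another algorithm, which changes one sign at a time.

Guo's other principal result \cite[Theorem 15]{G24} concerns the case where $A-I$ is an irreducible singular $M$-matrix and $b$ is in its range. In Section \ref{sec4} we prove it in full, without his perturbation of $b$, by combining ideas from \cite{BC08,BS09,G24,T22}.

{\bf Notation.}
Absolute values and inequalities of vectors and matrices are entrywise. A vector is positive if all its components are. We write $x_j$ for component $j$ of $x$, $\rho(B)$ for the spectral radius of $B$, and $\|B\|_\infty$ for its maximum absolute row sum. Any assumption on $A^{-1}$ includes the assumption that $A$ is nonsingular.

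\section{Preliminaries}
\label{sec2}

Section \ref{sec3} depends only on the following standard fact.

\begin{lem}\label{zero}
Let $B\ge0$ with $\rho(B)<1$. If $0\le w\le Bw$, then $w=0$.
\end{lem}

\begin{proof}
We have $0\le w\le B^kw$ for all $k$, and $B^k\to0$.
\end{proof}

The rest of this section is standard material for Section \ref{sec4}. A matrix $M=sI-B$ with $B\ge0$ is a singular $M$-matrix if $s=\rho(B)$, and a nonsingular $M$-matrix if $s>\rho(B)$. A matrix $M=[m_{jk}]$ is irreducible if there is no nonempty proper subset $Z$ of the indices such that $m_{jk}=0$ for all $j\in Z$ and $k\notin Z$. We quote one form of the Perron--Frobenius theorem.

\begin{lem}[{\cite[Theorem 6.4.16]{BP94}}]\label{PF}
If $M$ is an irreducible singular $M$-matrix, then the null spaces of $M$ and $M^T$ are spanned by positive vectors $u$ and $v$, respectively.
\end{lem}

\begin{lem}\label{inv}
If $M$ is an irreducible singular $M$-matrix and $E\ge0$ is a nonzero diagonal matrix, then $M+E$ has a nonnegative inverse.
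\end{lem}

\begin{proof}
It suffices to show that $(M+E)z\ge0$ implies $z\ge0$; this can then be applied to $\pm z$ for a null vector $z$, and to the columns of the inverse. Suppose that $(M+E)z\ge0$ but $z$ has a negative component. Choose $t>0$ so that $y=z+tu$ is nonnegative and has a zero component. Then $(M+E)y\ge tEu\ge0$ and $Eu\ne0$, so $y\ne0$. If $y_j=0$, row $j$ gives $\sum_{k\ne j}m_{jk}y_k\ge0$, a sum of nonpositive terms. Thus $m_{jk}=0$ whenever $y_j=0<y_k$, which contradicts irreducibility.
\end{proof}

\section{Convergence and finite termination}
\label{sec3}

The following theorem contains \cite[Theorem 11]{G24}.

\begin{thm}\label{main}
Let $\rho(|A^{-1}|)<1/2$. For every $b$, the AVE \eqref{AVE} has a unique solution $x^*$. For every $x^0$, GNM is well defined and $x^i=x^*$ for all large $i$.
\end{thm}

\begin{proof}
If $p$ is a null vector of $A-D(x)$ or the difference of two solutions of \eqref{AVE}, then $|p|\le|A^{-1}||p|$, so $p=0$ by Lemma \ref{zero}. Hence GNM is well defined and there is at most one solution.

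The successor $x'=(A-D(x))^{-1}b$ of $x$ takes at most $3^n$ values, so the iterates enter a cycle $C$. Let $K_j$ be the smallest interval containing component $j$ of every point of $C$, and let $w_j$ be its length. For $x,y\in C$, subtracting $Ay'=b+D(y)y'$ from $Ax'=b+D(x)x'$ gives
\begin{equation}\label{diff}
x'-y'=A^{-1}z,\qquad z=D(x)x'-D(y)y'.
\end{equation}
If ${\rm sign}(x_j)={\rm sign}(y_j)$, then $|z_j|\le|x'_j-y'_j|\le w_j$. Otherwise $0\in K_j$, so $|z_j|\le|x'_j|+|y'_j|\le2w_j$. Thus $|x'-y'|\le2|A^{-1}|w$. Since $x'$ and $y'$ range over all of $C$, maximizing each component gives
$$
w\le2|A^{-1}|w.
$$
By Lemma \ref{zero}, $w=0$. So $C$ is a single point $x^*$, and $(A-D(x^*))x^*=b$ says that $x^*$ solves \eqref{AVE}.
\end{proof}

This completes the proof of Guo's convergence theorem. The rest of the section shows what else the same estimate gives. We first recover the iteration bound of \cite{GBRS15,RR20}.

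\begin{prop}\label{count}
If $\rho(|A^{-1}|)<1/2$, then $x^{n+1}=x^*$ for all $b$ and $x^0$.
\end{prop}

\begin{proof}
Let $J_k$ be the set of indices $j$ for which ${\rm sign}(x^i_j)$ is not constant over $i\ge k$. Since $J_0\supseteq J_1\supseteq\cdots$, we have $J_k=J_{k+1}$ for some $k\le n$. Define $K_j$ and $w$ as before, with the finite set $S=\{x^i:i\ge k+1\}$ in place of $C$. In \eqref{diff}, take $x,y\in\{x^i:i\ge k\}$, so that $x'$ and $y'$ range over $S$. If ${\rm sign}(x_j)\ne{\rm sign}(y_j)$, then $j\in J_k=J_{k+1}$, so again $0\in K_j$. The same estimate therefore gives $w=0$, and $S=\{x^*\}$.
\end{proof}

The boundary case is treated in \cite{GBRS15,RR20} for irreducible $A^{-1}$ with $\|A^{-1}\|_\infty\le1/2$. Finite termination does not require irreducibility.

\begin{prop}\label{half}
The conclusions of Theorem \ref{main} also hold if $\rho(|A^{-1}|)=1/2$.
\end{prop}

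\begin{proof}
Follow the proof of Theorem \ref{main} up to the bound $|z|\le2w$; that part needs only $\rho(|A^{-1}|)<1$. If $x_j$ and $y_j$ have the same sign, or one of them is zero, then in fact $|z_j|\le w_j$. If $x_jy_j<0$, then $0$ is interior to $K_j$, so $|x'_j|<w_j$ and $|y'_j|<w_j$. Thus $|z_j|<2w_j$ whenever $w_j>0$. As $C$ is finite, there is $\theta\in(0,2)$ with $|z|\le\theta w$ for all $x,y\in C$. Then $w\le\theta|A^{-1}|w$, and Lemma \ref{zero} gives $w=0$.
\end{proof}

The cyclic example of \cite[Section 7]{GBRS15} shows that no larger constant works in all dimensions. We include the verification.

\begin{example}
Let $1/2<a<2/3$. Since $1<a/(1-a)<2$, we can choose $n$ so that $s=a+\cdots+a^{n-1}$ lies in $(1,2)$. Let $(Px)_j=x_{j-1}$, with indices modulo $n$, and put $A=(aP)^{-1}$ and $b=A[1,\ldots,1]^T$. Then $\rho(|A^{-1}|)=a$. If $x_n<0$ and the other components of $x$ are positive, its successor satisfies
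$$
x'_1=1-ax'_n,\qquad x'_j=1+ax'_{j-1}\quad(2\le j\le n).
$$
Hence $x'_1=(1-s)/(1+a^n)\in(-1,0)$ and $x'_2,\ldots,x'_n>0$. By cyclic symmetry, the negative component moves forward one place at every step, and GNM does not converge.
\end{example}

\section{AVEs associated with $M$-matrices}
\label{sec4}

We now prove \cite[Theorem 15]{G24}. Guo obtains the uniqueness assertion in that theorem by perturbing $b$, applying the theory for $v^Tb<0$, and passing to a limit in the iteration. This can be avoided by describing the solution set first, as Brugnano and Sestini \cite[Theorem 12]{BS09} do for a related piecewise linear system. The monotonicity argument below is that of Brugnano and Casulli \cite{BC08}, adapted to the AVE in \cite{T22}. The use of $v$ to show that GNM is well defined follows \cite{G24,T22}.

\begin{thm}\label{sing}
Let $M=A-I$ be an irreducible singular $M$-matrix, let $u,v>0$ satisfy $Mu=0$ and $M^Tv=0$, and suppose that $v^Tb=0$. Then the solutions of \eqref{AVE} form a ray $\{\hat x+tu:t\ge0\}$. All of them are nonnegative, and $\hat x$ is the only one with a zero component. For every $x^0$ with $D(x^0)\ne I$, GNM is well defined and $x^i=\hat x$ for all $i\ge n+1$.
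\end{thm}

\begin{proof}
Multiplying $Mx+x-|x|=b$ by $v^T$ gives $v^T(x-|x|)=0$, which forces $x\ge0$. So the solutions of \eqref{AVE} are exactly the nonnegative solutions of $Mx=b$. By Lemma \ref{PF} and $v^Tb=0$, the solutions of $Mx=b$ form a line with direction $u>0$. The nonnegative part of this line is a ray, whose endpoint $\hat x$ is its only point with a zero component.

Write $D_i=D(x^i)$. If $D_i\ne I$, then $A-D_i=M+(I-D_i)$ has a nonnegative inverse by Lemma \ref{inv}, and $v^T(I-D_i)x^{i+1}=v^Tb=0$ shows that $x^{i+1}$ is not positive. By induction, GNM is well defined and no iterate is positive. For $i\ge1$,
$$
(A-D_i)(x^{i+1}-x^i)=|x^i|-D_{i-1}x^i\ge0,
$$
so $x^1\le x^2\le\cdots$. The sets $P_i=\{j:x^i_j>0\}$, $i\ge1$, are therefore nested. They have at most $n-1$ elements, so $P_k=P_{k+1}$ for some $1\le k\le n$. Every positive component of $x^{k+1}$ is then positive in $x^k$, and every negative one is negative in $x^k$ because $x^k\le x^{k+1}$. Hence $D_kx^{k+1}=|x^{k+1}|$, and $x^{k+1}$ solves \eqref{AVE}. Not being positive, it equals $\hat x$. Since $(A-D(\hat x))\hat x=b$, so do all later iterates.
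\end{proof}

\begin{remark}
The second paragraph of the proof also gives the bounds in \cite[Theorem 13]{G24}. If $v^Tb<0$ and the other assumptions are kept, then again no iterate is positive, and $x^{n+1}$ is a solution. If $A-I$ is a nonsingular $M$-matrix, then so is every $A-D_i$, and its inverse is nonnegative \cite[Chapter 6]{BP94}. The sets $P_i$ may now have $n$ elements, so $x^{n+2}$ is a solution, for all $b$ and $x^0$.
\end{remark}

\section{Conclusion}
\label{sec5}

A component that changes sign along a cycle of GNM is bounded in absolute value by its own variation along that cycle. This observation gives a short proof of unique solvability and finite termination for $\rho(|A^{-1}|)\le1/2$, and of termination within $n+1$ iterations when the inequality is strict. When $A-I$ is an irreducible singular $M$-matrix and $v^Tb=0$, the solutions form a ray, and monotonicity takes GNM to its endpoint within $n+1$ iterations from any starting point with a nonpositive component.

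\end{document}
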